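# The sample complexity of learning a Bayes–Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner who knows the rules of a Bayesian game with independent private values, but sees the prior only through sampled type profiles. The goal is to output an approximate Bayes–Nash equilibrium. Earlier guarantees grow with the number of types or rely on monotone bidding in single-item auctions, and the multi-item case was left open. We show that $\tilde O(n\ln^3 A/\varepsilon^5)$ samples suffice in every such game with $n$ players and $A$ actions per player, whatever the type spaces are. This gives a polynomial bound for simultaneous first-price auctions with arbitrary valuations. We also show that $\Omega(n\ln A/\varepsilon)$ samples are necessary, even if only one player has private information. The optimal dependence on the number of players is therefore linear, up to a logarithmic factor.

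**Keywords:** sample complexity, Bayesian games, equilibrium learning, product distributions.

## 1 Introduction

In many strategic interactions each participant has private information, called her type. The standard prediction of behavior is a Bayes–Nash equilibrium (BNE), which depends on the prior distribution of the types. In practice the prior is known only through data. This raises the question of how much data is needed to produce strategies that are nearly in equilibrium under the true prior.

Auctions that are not truthful are the main example. For single-item first-price and all-pay auctions with $n$ independent bidders, Fu and Lin [9] showed that $\tilde O(n/\varepsilon^2)$ samples suffice. Their proof uses the fact that bidding strategies can be taken to be monotone in a one-dimensional value. They asked whether their results extend to multi-item formats, such as simultaneous first-price auctions, where no comparable structure is known.

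One could learn the whole prior in total variation, but the cost is proportional to the number of types. For general valuations this number is doubly exponential in the number of items, even after discretization. It is also unclear whether the factor $n$ is needed. The lower bound in [9] concerns estimating the utilities of all monotone strategies, and finding one equilibrium could be much easier.

We answer both questions for the task of learning an equilibrium. Our contributions are the following.

- We give an algorithm that learns an $\varepsilon$-BNE of any game with independent private values from $\tilde O(n\ln^3A/\varepsilon^5)$ samples (Proposition 2). For simultaneous auctions of $M$ items on a bid grid, this is $\tilde O(nM^3/\varepsilon^5)$.
- We prove that every learner needs $\Omega(n\ln A/\varepsilon)$ samples in some game (Proposition 4). At constant accuracy the two bounds agree up to factors logarithmic in $n$ and $A$.
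- We observe that coarse correlated equilibria need only $O(\ln(nA)/\varepsilon^2)$ samples (Proposition 5). The two solution concepts are thus separated exponentially in $n$, even with unlimited computation.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 contains the algorithm and all proofs. Section 5 lists what remains open.

## 2 Related Literature

Results on learning in Bayesian games differ in what they assume about types and strategies. If each player has at most $K$ types, the product of the empirical marginals is accurate in total variation after $O(nK/\varepsilon^2)$ samples [11], so its equilibria are approximate equilibria of the true game. Fu and Lin [9] remove $K$ for single-item auctions. In that setting their result is stronger than ours: it has a better dependence on $\varepsilon$, covers all monotone equilibria, and holds for every type. Balcan, Sandholm and Vitercik [4] estimate from samples the gain from deviating from truthful bidding. Tao and Xu [21] study risk-averse games in which the type distribution is learned by Bayesian updating.

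Our upper bound uses several known ideas. Replacing a mixed strategy by a short list of draws goes back to [1, 15]. Responses to sampled play appear in [18], and logit responses in [17]. Randomly projecting a net to obtain a stable low-dimensional parametrization is a technique of Cohen, DeVore, Petrova and Wojtaszczyk [7]. Our estimator recombines independent coordinates from different observations, as in work on auctions [5, 11] and slate bandits [19]. The new step is a fixed-point argument showing that the resulting low-dimensional family contains an approximate equilibrium for all players at once.

Our lower bound hides a long path in a game. Moving forward on the path and backward around it is an idea of Hirsch, Papadimitriou and Vavasis [13], brought to games in [2]. Error-correcting codes and bounded-degree host graphs are used in [3, 10, 20]. Those papers bound queries, communication or time. They do not give sample lower bounds, because one sampled type reveals an entire payoff table and our learner has unlimited computation.

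## 3 Problem formulation

### 3.1 Problem definition and notation

There are $n\ge2$ players. Player $i$ has a measurable type space $\Theta_i$ and a set $\mathcal A_i$ of at most $A$ actions, where $A\ge3$. Let $\mathcal A=\prod_i\mathcal A_i$.

**Assumption 1.** The payoff of player $i$ is a known measurable function $u_i:\Theta_i\times\mathcal A\to[0,1]$.

**Assumption 2.** Types are drawn from an unknown product distribution $P=P_1\times\dots\times P_n$.

Without Assumption 2 no bound can be independent of the type spaces, since a player might have to predict an arbitrary unknown function of her own type.

A strategy $\sigma_i$ is a measurable map from types to distributions on $\mathcal A_i$. We extend payoffs multilinearly to mixed actions. For a profile $\sigma$, let $q_j^\sigma=\mathbb E\,\sigma_j(\theta_j)$ be the action distribution of player $j$, and let
$$U_i(\theta_i,b;\sigma)=u_i(\theta_i,b,q^\sigma_{-i}).$$
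The regret of a strategy $\tau$ of player $i$ against $\sigma$ is
$$R_i(\tau;\sigma)=\mathbb E_{\theta_i}\sum_b\tau(b\mid\theta_i)\Big[\max_{b'}U_i(\theta_i,b';\sigma)-U_i(\theta_i,b;\sigma)\Big].$$
Write $R_i(\sigma)=R_i(\sigma_i;\sigma)$. This is the most that player $i$ can gain in expectation by changing her strategy. The profile is an (ex ante) **$\varepsilon$-BNE** if $\max_iR_i(\sigma)\le\varepsilon$. The learner receives $N$ independent type profiles from $P$ and must output an $\varepsilon$-BNE.

Suppose that two profiles differ by at most $x$ in total variation at every type of every player. Then each $U_i$ changes by at most $(n-1)x$, so
$$|R_i(\sigma)-R_i(\sigma')|\le2nx.\tag{3.1}$$

The next example shows that solving the empirical game is not enough.

**Example 1.** Player 1 has a type uniform on $[0,1]$ and is indifferent between actions 0 and 1. Player 2 earns 1 for matching her action. Let player 1 play 1 exactly on the sampled types, and let player 2 play 1. This is an exact equilibrium under the empirical prior. Under the true prior, player 2 has regret 1 for every sample size. ∎

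### 3.2 Example application: simultaneous auctions

Suppose that $M$ items are sold in parallel first-price auctions, with bids in $\{0,1/B,\dots,1\}$ and any fixed tie-breaking rule. A type is an arbitrary valuation that assigns a number in $[0,M]$ to each bundle. Items may be complements or substitutes, and one bidder's values for different bundles may be arbitrarily correlated.

Utilities lie in $[-M,M]$ and can be rescaled to $[0,1]$. There are $A=(B+1)^M$ actions, so a bound polynomial in $M$ must be polylogarithmic in $A$.

## 4 Algorithms and Analysis

### 4.1 The PROJECT-SELECT algorithm

The algorithm has two phases. The first builds a finite set of candidate profiles. The second estimates their regrets and selects the best one. The cost of selection is proportional to the logarithm of the number of candidates, so we need a small set that contains an approximate equilibrium.

A natural attempt is to let everyone respond to one list of $k$ action profiles drawn from equilibrium play. The next example shows the difficulty.

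**Example 2.** Player 1 mixes evenly between two actions, and $n-2$ observers try to match her. The payoff of the last player depends on the majority action of the observers. A shared list misestimates player 1 by about $1/\sqrt k$, which moves all observers in the same direction. Their majority is sensitive to a common shift of order $1/\sqrt n$. Preserving it in this way takes $k$ at least of order $n$, and the list then contains at least of order $n^2$ actions. ∎

We therefore keep the lists short and let each player mix over them independently. The mixing weights come from a low-dimensional family, and we find a fixed point inside that family.

For $\varepsilon,\delta\in(0,1)$, set
$$\alpha=\frac{\varepsilon}{1000},\qquad \beta=\frac{\ln A}{\alpha},\qquad k=\Big\lceil\frac{\beta^2}{8\alpha}\Big\rceil,\qquad H=kn\ln A,$$
$$d=\lceil60H\rceil,\qquad\kappa=\frac H\alpha,\qquad\nu=\frac{\alpha}{60n\kappa},\qquad S=(4/\nu)^{d+n},$$
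$$N_1=\Big\lceil\frac4\alpha\Big(2H+\ln\frac{4n}\delta\Big)\Big\rceil,\qquad N_2=\Big\lceil\frac5{2\alpha^2}\ln\frac{4nAS}{\delta}\Big\rceil.$$

**Lists.** Let $\mathcal C=\mathcal A^k$, so that $\ln|\mathcal C|\le H$. The response to a list $c=(a^1,\dots,a^k)$ is
$$s_i^c(b\mid\theta_i)\propto\exp\Big(\frac\beta k\sum_{t=1}^ku_i(\theta_i,b,a^t_{-i})\Big).$$

**Features.** Given samples $\theta^1,\dots,\theta^{N_1}$, let $\phi_i(c)$ be the unit vector with entries $\sqrt{s_i^c(b\mid\theta_i^t)/N_1}$, indexed by $(t,b)$. Different players occupy orthogonal blocks of one Euclidean space. Let $G$ be a linear map from this space to $\mathbb R^d$ such that, for all $c,c'\in\mathcal C$,
$$\tfrac12\|v\|\le\|Gv\|\le\tfrac32\|v\|\quad\text{for all }v\in\operatorname{span}\{\phi_i(c),\phi_i(c'):i\le n\}.\tag{4.1}$$
For $w$ in the probability simplex $\Delta_n$, put $z_w(c)=G\sum_i\sqrt{w_i}\,\phi_i(c)$. This point lies in the centered closed ball $\mathcal B\subset\mathbb R^d$ of radius $3/2$.

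**Candidates.** For $(z,w)\in\mathcal B\times\Delta_n$, define a distribution on $\mathcal C$ and a profile by
$$\lambda_{z,w}(c)\propto\exp\big(-\kappa\|z-z_w(c)\|^2\big),\qquad\sigma_i^{z,w}=\sum_c\lambda_{z,w}(c)\,s_i^c.$$

**Estimates.** Given fresh samples $\vartheta^1,\dots,\vartheta^{N_2}$, we pair every sampled type of player $i$ with every sampled profile of her opponents:
$$\hat U_i(\theta_i,b;\sigma)=\frac1{N_2}\sum_tu_i\big(\theta_i,b,\sigma_{-i}(\vartheta^t_{-i})\big),$$
$$\hat R_i(\sigma)=\frac1{N_2}\sum_t\Big[\max_b\hat U_i(\vartheta_i^t,b;\sigma)-\sum_b\sigma_i(b\mid\vartheta_i^t)\,\hat U_i(\vartheta_i^t,b;\sigma)\Big].$$

> **Algorithm 1: PROJECT-SELECT**
>
> *Project phase.*
> 1. Draw $N_1$ samples and form the vectors $\phi_i(c)$.
> 2. Draw matrices $G$ with independent $N(0,1/d)$ entries until (4.1) holds.
> 3. Take maximal $\nu$-separated subsets of $\mathcal B$ and of $\{\sqrt w:w\in\Delta_n\}$. Let $\Sigma$ be the corresponding set of profiles $\sigma^{z,w}$.
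>
> *Select phase.*
>
> 4. Draw $N_2$ fresh samples.
> 5. Return a profile in $\Sigma$ that minimizes $\max_i\hat R_i$.

By the usual volume bound, $|\Sigma|\le(1+3/\nu)^d(1+2/\nu)^n\le S$.

### 4.2 Upper bound

We use the following standard facts.

**Lemma 1** ([14, 16, 8]).

(a) If $X$ lies in an interval of length $l$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2l^2/8}$ for all $s$.

(b) If $f$ is a function of independent variables and changing the $t$-th changes $f$ by at most $l_t$, then $\Pr\{f-\mathbb Ef\ge x\}\le\exp(-2x^2/\sum_tl_t^2)$ for $x\ge0$.

(c) Let $G$ have $d$ rows and independent $N(0,1/d)$ entries, and fix a subspace of dimension $p\le d$. With probability at least $1-2e^{-x^2/2}$, every unit vector $v$ in it satisfies $|\|Gv\|-1|\le(\sqrt p+x)/\sqrt d$.

Apply (c) with $p\le2n$ and $x^2=2\ln(4|\mathcal C|^2)$. Since $4(\sqrt p+x)^2\le16n+16\ln(4|\mathcal C|^2)\le d$, each draw in Line 2 succeeds with probability at least $1/2$.

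We also use that a distribution $p_b\propto e^{\beta v_b}$ on $K$ points satisfies
$$\sum_bp_bv_b\ge\max_bv_b-\frac{\ln K}{\beta}.\tag{4.2}$$
This holds because $p$ maximizes expected value plus $1/\beta$ times entropy.

For strategies $\tau,\tau'$ of player $i$, define
$$h_i(\tau,\tau')=\mathbb E_{\theta_i}\big\|\sqrt{\tau(\theta_i)}-\sqrt{\tau'(\theta_i)}\big\|^2.$$
Abbreviate $h_i(c,c')=h_i(s_i^c,s_i^{c'})$. Its empirical version is $\hat h_i(c,c')=\|\phi_i(c)-\phi_i(c')\|^2$. Payoff gaps lie in $[0,1]$, and $x'\le2x+2(\sqrt x-\sqrt{x'})^2$ for $x,x'\ge0$. Hence
$$R_i(\tau';\sigma)\le2R_i(\tau;\sigma)+2h_i(\tau,\tau').\tag{4.3}$$

**Lemma 2.** Fix a profile $\sigma$, and let $\mu_\sigma$ be the law of $k$ independent draws from $\prod_jq_j^\sigma$. For independent $c,c'\sim\mu_\sigma$ and every $i$,
$$\mathbb E\,R_i(s_i^c;\sigma)\le4\alpha,\qquad\mathbb E\,h_i(c,c')\le4\alpha.$$

*Proof.* Let $s(b\mid\theta_i)\propto\exp(\beta U_i(\theta_i,b;\sigma))$. By (4.2), $R_i(s;\sigma)\le\alpha$.

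Fix $\theta_i$ and write $p=s(\theta_i)$ and $p'=s_i^c(\theta_i)$. Let $e_b$ be the average payoff of $b$ on the list $c$ minus $U_i(\theta_i,b;\sigma)$, so that $\mathbb Ee_b=0$. Then
$$\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\|p')=\ln\sum_bp_be^{\beta e_b}-\beta\sum_bp_be_b.$$
By Jensen's inequality and Lemma 1(a), the right side has expectation at most $\beta^2/(8k)\le\alpha$. Thus $\mathbb E\,h_i(s,s_i^c)\le\alpha$. The first claim follows from (4.3), and the second from the triangle inequality for $\sqrt{h_i}$. ∎

**Lemma 3.** With probability at least $1-\delta/2$, for all $i,c,c'$,
$$\hat h_i(c,c')\le2h_i(c,c')+\alpha\quad\text{and}\quad h_i(c,c')\le2\hat h_i(c,c')+\alpha.\tag{4.4}$$

*Proof.* The quantity $\hat h_i(c,c')/2$ is an average of $N_1$ independent copies of a variable $X\in[0,1]$ with mean $h_i(c,c')/2$. By convexity, $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Markov's inequality shows that each inequality in (4.4) fails with probability at most $e^{-N_1\alpha/4}$. There are at most $2ne^{2H}$ inequalities, and a union bound finishes the proof. ∎

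The projection preserves distances only on a weighted average over the players. The next proof makes the weights part of the fixed point, which forces them onto the players with the largest regret.

**Proposition 1.** If (4.4) holds, then some $\sigma\in\Sigma$ has $\max_iR_i(\sigma)\le379\alpha$.

*Proof.* Let $\Pi$ be Euclidean projection onto $\Delta_n$, and let $R=(R_1,\dots,R_n)$. Consider the map
$$(z,w)\longmapsto\Big(\mathbb E_{c\sim\mu_\sigma}z_w(c),\ \Pi\big(w+R(\sigma)\big)\Big),\qquad\text{where }\sigma=\sigma^{z,w}.$$
It sends $\mathcal B\times\Delta_n$ to itself. It is continuous, by (3.1) and because $\mu_\sigma$ is polynomial in $\lambda_{z,w}$. By Brouwer's theorem it has a fixed point $(z,w)$. The map depends on $P$, but we use it only to prove existence.

The identity $w=\Pi(w+R(\sigma))$ says that $w$ maximizes $\langle\cdot,R(\sigma)\rangle$ on $\Delta_n$. Therefore
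$$\max_iR_i(\sigma)=\sum_iw_iR_i(\sigma).\tag{4.5}$$
Let $c,c'\sim\mu_\sigma$ and $\tilde c\sim\lambda_{z,w}$ be independent.

*Bounding the distances.* Since $z=\mathbb Ez_w(c)$, inequalities (4.1), (4.4) and Lemma 2 give
$$\mathbb E\|z-z_w(c)\|^2=\tfrac12\mathbb E\|z_w(c)-z_w(c')\|^2\le\tfrac98\sum_iw_i\,\mathbb E\hat h_i(c,c')\le\tfrac98\cdot9\alpha\le11\alpha.$$
Some list is therefore at squared distance at most $11\alpha$ from $z$. Applying (4.2) to $\lambda_{z,w}$ gives $\mathbb E\|z-z_w(\tilde c)\|^2\le12\alpha$. The cross term has mean zero, so $\mathbb E\|z_w(c)-z_w(\tilde c)\|^2\le23\alpha$. Using (4.1) and (4.4) in the other direction,
$$\sum_iw_i\,\mathbb Eh_i(c,\tilde c)\le2\cdot4\cdot23\alpha+\alpha=185\alpha.$$

*Bounding the regret.* Regret is linear in the player's own strategy, so $R_i(\sigma)=\mathbb ER_i(s_i^{\tilde c};\sigma)$. By (4.5), (4.3) and Lemma 2,
$$\max_iR_i(\sigma)\le2\cdot4\alpha+2\cdot185\alpha=378\alpha.$$

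*Rounding.* Move $z$ and $\sqrt w$ by at most $\nu$ each, to points of the sets in Line 3. Each vector $z-z_w(c)$ moves by at most $5\nu/2$ and has norm at most 3. Its squared norm thus changes by at most $15\nu$.

Each $\ln\lambda_{z,w}(c)$ then changes by at most $30\kappa\nu$, which also bounds the total variation change of every strategy. By (3.1), each regret changes by at most $60n\kappa\nu=\alpha$. ∎

**Proposition 2.** Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-BNE with probability at least $1-\delta$. The number of samples is
$$O\!\left(\frac{n\ln^3A}{\varepsilon^5}\,\ln\frac{n\ln A}{\varepsilon}+\frac{\ln(1/\delta)}{\varepsilon^2}\right).$$

*Proof.* Condition on the first phase, and fix $\sigma\in\Sigma$ and $i$.

*Bounding the bias.* By Assumption 2, the $2N_2$ variables $\vartheta_i^t$ and $\vartheta^t_{-i}$ are independent. Given $\vartheta_i^t$, each $\hat U_i(\vartheta_i^t,b;\sigma)$ is therefore an average of $N_2$ independent variables in $[0,1]$ with mean $U_i(\vartheta_i^t,b;\sigma)$. Jensen's inequality and Lemma 1(a), applied to the maximum over $b$, give
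$$0\le\mathbb E\hat R_i(\sigma)-R_i(\sigma)\le\sqrt{\frac{\ln A}{2N_2}}\le\alpha.$$

*Bounding the deviation.* Changing one $\vartheta_i^t$ changes $\hat R_i$ by at most $1/N_2$. Changing one $\vartheta_{-i}^t$ changes it by at most $2/N_2$. By Lemma 1(b), a deviation from the mean larger than $\alpha$ has probability at most $2e^{-2N_2\alpha^2/5}$.

With probability at least $1-\delta/2$ we thus have $R_i-\alpha\le\hat R_i\le R_i+2\alpha$ for all $i$ and all profiles in $\Sigma$. Together with Lemma 3 and Proposition 1, this bounds the regret of the output by $382\alpha\le\varepsilon$. The sample bound follows from $H=O(n\ln^3A/\varepsilon^3)$. ∎

**Corollary 1.** In the auction of Section 3.2, $\tilde O(nM^3/\varepsilon^5)$ samples suffice to learn, with probability $1-\delta$, strategies from which no bidder can gain more than $\varepsilon M$ in expectation. Here $\tilde O$ hides factors polylogarithmic in $n$, $M$, $B$, $1/\varepsilon$ and $1/\delta$.

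### 4.3 Lower bound

We build a game whose approximate equilibria reveal the end of a hidden path with $A^{\Omega(n)}$ vertices. One informed player sees the path with a few pieces missing. In a small sample, many pieces are missing from every observation, and the learner cannot tell which of the remaining fragments comes last.

Let $m=n-1$ and $\xi=10^{-7}$. Fix an absolute constant $\rho>0$ so small that $\rho(4/\xi)^2\le\xi$ and that, for all large $m$, the integer $g=\lceil\rho m\rceil$ satisfies
$$g\le\xi m/4,\qquad\binom mg\le e^{\xi^2m/16}.$$
Throughout this subsection, $n$ and $A$ exceed sufficiently large absolute constants, $\varepsilon\le\xi$, and $\eta=\varepsilon/\xi$.

**The graph.** Let $W=\lfloor(A^{\rho m/2}/3)^{1/2}\rfloor$. The vertex set $V$ consists of *junctions* $u\in[W]$ and vertices $(u,v)^\pm$ for $u,v\in[W]$. The edges are
$$u\to(u,1)^+\to\dots\to(u,W)^+,\qquad(u,v)^+\to(v,u)^-,\qquad(v,W)^-\to\dots\to(v,1)^-\to v.$$
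Every vertex has total degree at most 3. The *link* from $u$ to $v$ is the directed path from $u$ to $v$ that uses the edge $(u,v)^+\to(v,u)^-$ and no other junction.

Any ordering of the junctions that starts with 1 defines a simple path $\pi=(v_0,\dots,v_L)$ by joining consecutive junctions with links. Its first vertex $v_0$ is junction 1.

**The code.** Give each $v\in V$ a word $x_v\in[A]^m$ so that distinct words agree in fewer than $g$ positions. A greedy choice works, because each word excludes at most $2^mA^{m-g}$ words and $A^g/2^m\ge A^{\rho m/2}\ge|V|$.

**Labels.** A *path system* $F$ is a family of vertex-disjoint directed paths in the graph. The *window* of a vertex $v$ of $F$ consists of the vertices within distance 4 of $v$ along its path. For $y\in[0,1]^V$, the *score* of $v$ is
$$\sum_{v'\text{ in the window of }v}\big(25-\operatorname{dist}_F(v,v')^2\big)\,y_{v'}.$$
If some score is at least 19, the *center* of $y$ is the vertex of highest score, with ties broken by a fixed order on $V$. The label $\ell(y;F)$ is

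- the successor of the center, if the highest score is at least 20;
- the predecessor of the center, if the highest score lies in $[19,20)$;
- the vertex $v_0$, if there is no center.

If the required neighbor does not exist in $F$, the label is the center itself.

**Reports.** Color $V$ with at most $2^{34}$ colors so that distinct vertices within undirected distance 32 have different colors. A *report* $r$ is a sequence of at most 17 colors, possibly empty. Let $F_r$ consist of all directed paths with color sequence $r$.

If two of these paths meet, their corresponding vertices are within distance 32 and hence equal. So $F_r$ is a path system. The number of reports is an absolute constant.

**The game.** Players $1,\dots,m$ have one type each and choose symbols $a_j\in[A]$. Define
$$y^j_v(a)=\frac1m\big|\{j'\ne j:a_{j'}=x_{v,j'}\}\big|.$$
The informed player chooses a report $r$ or the action $\bot$. Her type is a path system or $\bot$. The payoffs are as follows.

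- Player $j\le m$ earns 1 if $r\ne\bot$ and $a_j$ is the $j$-th symbol of the word of $\ell(y^j(a);F_r)$. Otherwise she earns 0.
- The informed player of type $\bot$ earns 1 for playing $\bot$, and 0 otherwise.
- The informed player of type $F$ earns 0 for playing $\bot$. For a report $r$, she earns the fraction of $j\le m$ with $\ell(y^j(a);F_r)=\ell(y^j(a);F)$.

The game does not depend on $\pi$. Under the prior $P_\pi$, the informed player has type $\bot$ with probability $1-\eta$. Otherwise her type is the union of a random subset of the links of $\pi$, each omitted independently with probability $\xi$.

For mixed actions $q_1,\dots,q_m$, put
$$\bar y_v=\frac1m\sum_jq_j(x_{v,j}),\qquad Y=\{y\in[0,1]^V:\|y-\bar y\|_\infty\le\xi\}.$$

**Lemma 4.** (a) Every $D\subseteq V$ with $|D|\le4/\xi$ satisfies $\sum_{v\in D}\bar y_v\le1+\xi$.

(b) With probability at least $1-\xi$ over $a\sim\prod_jq_j$, all the vectors $y^j(a)$ lie in $Y$.

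*Proof.* (a) The sum $\sum_{v\in D}q_j(x_{v,j})$ is at most 1 plus the number of pairs in $D$ whose words agree at $j$. Averaging over $j$ gives at most $1+\rho|D|^2\le1+\xi$.

(b) Let $y_v(a)$ be the fraction of all $m$ positions at which $a$ agrees with $x_v$. Since $1/m\le\xi/2$, it suffices to show that $|y_v(a)-\bar y_v|\le\xi/2$ for all $v$.

A downward violation requires $\bar y_v\ge\xi/2$. By (a), fewer than $4/\xi$ vertices have this property. By Lemma 1(b), each is violated with probability at most $e^{-\xi^2m/2}$.

An upward violation requires $a$ to agree with $x_v$ on some set $I$ of $g$ positions. Fix $I$ and condition on $a_I$. At most one word $x_v$ agrees with $a_I$. Its number of agreements outside $I$ must exceed its mean by at least $\xi m/4$, which has probability at most $e^{-\xi^2m/8}$.

Summing over $I$, the total failure probability is at most $(4/\xi)e^{-\xi^2m/2}+e^{-\xi^2m/16}\le\xi$. ∎

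**Proposition 3.** In every $\varepsilon$-BNE under $P_\pi$, the last vertex $v_L$ is the unique maximizer of $\bar y_v$.

*Proof.* Identify $v_i$ with its index $i$. Let $C$ be the set of centers of vectors in $Y$ with respect to $\pi$, and let $\Lambda=\{\ell(y;\pi):y\in Y\}$.

*Step 1: one report gives the correct label on all of $Y$.* In any path system, a window that scores at least 19 for some $y\in Y$ has $\bar y$-mass at least $19/25-9\xi>0.7$. By Lemma 4(a), any two such windows intersect. Thus elements of $C$ differ by at most 8, and $|\Lambda|\le12$.

Let $J$ be the part of $\pi$ with indices from $\min C-4$ to $\max C+4$, or the empty path if $C$ is empty. It has at most 17 vertices. Let $r^*$ be its color sequence.

Suppose that $F$ is a subgraph of $\pi$ containing $J$, and let $y\in Y$. Passing from $\pi$ to $F$ raises no score. It preserves the score and the neighbors of the center of $y$, if there is one. Hence $\ell(y;F)=\ell(y;\pi)$.

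The paths of $F_{r^*}$ other than $J$ are disjoint from $J$, so they score below 19. Therefore also $\ell(y;F_{r^*})=\ell(y;\pi)$.

*Step 2: the informed player is usually correct.* Let $E$ be the event that her type is some $F\ne\bot$ and that either $F\not\supseteq J$ or some $y^j(a)\notin Y$. The path $J$ is covered by at most 16 links, so $\Pr\{E\}\le17\eta\xi$.

By playing $\bot$ on type $\bot$ and $r^*$ otherwise, she earns at least $1-17\eta\xi$. Since $\varepsilon=\eta\xi$, her actual expected payoff is at least $1-18\eta\xi$.

Call an outcome *good for $j$* if either her type and action are both $\bot$, or neither is $\bot$ and $\ell(y^j(a);F_r)\in\Lambda$. Let $e_j$ be the probability that the outcome is not good for $j$. Her payoff bound, the bound on $\Pr\{E\}$ and Step 1 give
$$\frac1m\sum_je_j\le35\eta\xi.$$

*Step 3: the other players concentrate on $\Lambda$.* Let $X_j=\{x_{v,j}:v\in\Lambda\}$. The label that determines player $j$'s payoff does not depend on $a_j$. Some symbol in $X_j$ therefore earns at least $(\eta-e_j)/12$, while every symbol outside $X_j$ earns at most $e_j$. Her regret is at most $\eta\xi$, so
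$$\frac\eta{12}\big(1-q_j(X_j)\big)\le\eta\xi+2e_j.$$
Averaging over $j$ and applying Lemma 4(a) to $\Lambda\cup\{v\}$ gives
$$1-852\xi\le\sum_{v\in\Lambda}\bar y_v\le1+\xi,\qquad\bar y_v\le853\xi\ \text{ for }v\notin\Lambda.\tag{4.6}$$

Let $p$ be the probability vector obtained by restricting $\bar y$ to $\Lambda$ and normalizing. Every $y\in Y$ satisfies $\|y-p\|_\infty\le854\xi$. The weights in a window sum to at most 165, so scores under $y$ and $p$ differ by less than $0.1$.

*Step 4: $\Lambda=\{L\}$.* The score of $i$ under $p$ is $25-\psi(i)$, where
$$\psi(i)=\sum_tp_t\min\{(t-i)^2,25\}.$$
Let $\psi^*=\min_i\psi(i)$. Every $c\in C$ satisfies $\psi(c)\le\psi^*+0.2$ and $\psi(c)\le6.1$.

We first claim that $\Lambda$ cannot lie strictly on one side of any $c\in C$. The window of $c$ has $p$-mass at least $1-6.1/25>0.7$. Moving one step from $c$ toward $\Lambda$ would lower $\min\{(t-i)^2,25\}$ by at least 1 on this mass and raise it nowhere on $\Lambda$. This would contradict $\psi(c)\le\psi^*+0.2$.

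There are three cases.

(i) $\psi^*>5.1$. All scores on $Y$ are below 20, so each label is 0 or the predecessor of a center. If $C\subseteq\{0\}$, then $\Lambda=\{0\}$ and $\psi^*=0$, a contradiction. Otherwise $\Lambda$ lies strictly below $\max C$, contradicting the claim.

(ii) $4.9<\psi^*\le5.1$. Every $y\in Y$ has a center. With $c=\min C$ and $c'=\max C$, we have $\Lambda\subseteq[c-1,c'+1]$. Minkowski's inequality for the metric $\min\{|t-i|,5\}$ gives
$$\min\{c'-c,5\}\le\sqrt{\psi(c)}+\sqrt{\psi(c')}\le2\sqrt{5.3}<5.$$
Hence $c'-c\le4$, and on $[c,c']$ the function $\psi$ equals the monic quadratic $\sum_tp_t(t-i)^2$. If $c'-c\ge2$, then $\psi(c+1)\le\max\{\psi(c),\psi(c')\}-1<\psi^*$. If $c'-c\le1$, then $\psi(c)\le4<\psi^*$. Both are impossible.

(iii) $\psi^*\le4.9$. Every $y\in Y$ has highest score at least 20, so the labels are $\min\{c+1,L\}$ for $c\in C$. If $\min C<L$, then $\Lambda$ lies strictly above $\min C$, contradicting the claim. Hence $C=\Lambda=\{L\}$.

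Only case (iii) can occur, and (4.6) completes the proof. ∎

**Proposition 4.** There are absolute constants $n_0,A_0,\varepsilon_0,c_0>0$ with the following property. For all $n\ge n_0$, $A\ge A_0$ and $0<\varepsilon\le\varepsilon_0$, there is a game with $n$ players and at most $A$ actions each, in which only one player has more than one type. For every learner that uses $N\le c_0\,n\ln A/\varepsilon$ samples, there is a prior under which it returns an $\varepsilon$-BNE with probability at most $0.3$.

*Proof.* Use the game above, and order the junctions after the first uniformly at random. By Proposition 3, an $\varepsilon$-BNE identifies the last junction. Suppose that
$$N\le\frac{\ln W}{20\,\eta\ln(1/\xi)}.$$
The right side is $\Omega(n\ln A/\varepsilon)$. We may tell the learner exactly which links each sampled type contains.

Let $N'$ be the number of sampled types other than $\bot$. By Markov's inequality, $\xi^{N'}\ge W^{-1/2}$ with probability at least $0.9$.

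Let $Z$ be the number of links of $\pi$ that appear in no sample. Given $N'$, it is binomial with parameters $W-1$ and $\xi^{N'}$. For large $W$, it follows that $\Pr\{Z<10\}\le0.2$.

The observed links split the junctions into $Z+1$ ordered fragments. The fragment containing junction 1 comes first. Every order of the other $Z$ fragments gives the data the same likelihood, because each unseen link contributes the factor $\xi^{N'}$. Given the data with $Z\ge10$, the last junction is thus uniform over $Z$ candidates. The success probability, averaged over $\pi$, is at most $0.2+0.1$. ∎

### 4.4 Comparison with coarse correlated equilibria

Suppose that the players follow a profile $\sigma^t$ chosen by a shared uniform index $t\le N$, independent of their types. This is an *$\varepsilon$-coarse correlated equilibrium* if no player gains more than $\varepsilon$ by switching to a fixed strategy that ignores $t$. The usual no-regret argument (compare [12]) shows that Proposition 4 has no analogue for this notion.

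**Proposition 5.** Under Assumptions 1 and 2, $N\ge5\ln(nA/\delta)/\varepsilon^2$ samples suffice to learn an $\varepsilon$-coarse correlated equilibrium with probability at least $1-\delta$.

*Proof.* For $t=1,\dots,N$, set
$$\sigma_i^t(b\mid\theta_i)\propto\exp\Big(\sqrt{8\ln A/N}\sum_{t'<t}u_i(\theta_i,b,a^{t'}_{-i})\Big),$$
and draw $a^t$ by applying $\sigma^t$ to the $t$-th sample. For all $\theta_i$ and $b$, the exponential weights bound [6, Theorem 2.2] gives
$$\sum_t\big[u_i(\theta_i,b,a^t_{-i})-u_i(\theta_i,\sigma_i^t(\theta_i),a^t_{-i})\big]\le\sqrt{N\ln A/2}.$$
Given the past, the mean of the $t$-th term is the true gain of type $\theta_i$ from playing $b$ against $\sigma^t$. Let $D_i(\theta_i,b)$ be the sum of these means minus the sum of the terms.

By Lemma 1(a) and Jensen's inequality, $\mathbb E\exp(s\,\mathbb E_{\theta_i}\max_bD_i)\le Ae^{s^2N/2}$ for $s>0$. With probability at least $1-\delta$, every player therefore has $\mathbb E_{\theta_i}\max_bD_i\le\sqrt{2N\ln(nA/\delta)}$. Adding the two bounds and dividing by $N$ proves the claim. ∎

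## 5 Conclusion

Independent private values are enough to make a Bayes–Nash equilibrium learnable, with no structure on types or strategies. The number of samples needed is nearly linear in the number of players and polylogarithmic in the number of actions. The linear dependence on the number of players is unavoidable in general.

Several questions remain. Our bounds differ in the powers of $\ln A$ and $1/\varepsilon$. The hard game is not an auction, so particular auction formats may need fewer samples. Our guarantee averages over a player's type and does not hold for every type separately. Finally, the algorithm enumerates exponentially many candidates, and it would be useful to identify games in which the same sample bound can be reached efficiently.
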